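\documentclass[11pt, letterpaper, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\go}[1]{\xrightarrow{#1}}
\newcommand{\jz}{\langle z\rangle}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title[]{Strassen's theorem with bounded volatility for smoothed marginals}
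\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when two measures on $\R^d$ are the initial and terminal laws of a continuous martingale whose volatility obeys given bounds, and we answer up to a Gaussian smoothing of both marginals. First, for a volatility band, we give a one-period condition which is necessary, and which is sufficient for the same band after smoothing. The amount of smoothing does not depend on the dimension and in general cannot be reduced. Next, we prove a converse to Azuma's inequality: every martingale with subgaussian increments differs at each time by a Gaussian vector of fixed variance from a continuous martingale with bounded volatility, with universal constants. On the line our condition can be replaced by two bounds on call prices. Finally, for subgaussian marginals and any compact convex set of positive definite covariance matrices, we show that quadratic and exponential payoffs give the only obstructions that survive smoothing.
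\end{abstract}

\maketitle

\section{Introduction}

In robust finance, the prices of vanilla options fix the marginals of the pricing measure, and martingale optimal transport describes the resulting bounds on other prices; see e.g.\ \cite{BHP}. The first question is whether any martingale has the given marginals. For measures $\alpha,\beta$ on $\R^d$ with finite first moments, Strassen \cite{Strassen} proved that
\[
\exists\text{ martingale with }X_0\sim\alpha,\ X_1\sim\beta
\iff \alpha(f)\leq\beta(f)\ \text{ for all convex }f .
\]
The right-hand side is the convex order, written $\alpha\cx\beta$.

The uncertain volatility model \cite{ALP,Lyons,Peng} restricts the martingale in a different way: $d\langle X\rangle_t/dt$ must stay in a compact convex set $\D$ of matrices. Bayraktar, Zhang and Zhou \cite[Theorem 2.1 and Example 2.3]{BZZ} imposed both restrictions; see also \cite{TT}. They showed that a martingale exists if and only if $\alpha(f^\Gamma)\leq\beta(f)$ for all bounded continuous $f$, where $f^\Gamma$ is the lower $G$-expectation of $f$. To verify this criterion one has to solve a fully nonlinear equation for every terminal condition.

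Concrete criteria cover special classes. On the line the problem is Skorokhod embedding in bounded time, for which \cite{AS,AHS} give necessary conditions and sufficient conditions. In $\R^d$ one can reach, from its barycenter, any Lipschitz image of a Gaussian measure. This includes strongly log-concave laws \cite{Caffarelli,EMZ}, and Gaussian convolutions of laws on a ball of radius $R$, with a constant exponential in $R^2$ \cite{MS}. Song \cite{Song} showed that a real subgaussian variable becomes such an image after adding a suitably dependent Gaussian. The result closest to ours is due to Ercan \cite{Ercan} and builds on Hua, Song and Tudose \cite{HST}: a law dominated by a Gaussian in convex order can be carried \emph{to that Gaussian} with bounded volatility. There the terminal law must be strongly log-concave, whereas in the problem of \cite{BZZ} it is arbitrary.

Our aim is to treat arbitrary terminal laws in every dimension. Some smoothing is needed for this. A martingale with bounded volatility that crosses an interval ends inside it with positive probability, so even a fair coin cannot be reached from its mean \cite{AHS}. We therefore convolve both marginals with $\gamma_s$, the centered Gaussian law with covariance $sI$.

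First, we consider the band $\lambda I\leq d\langle X\rangle_t/dt\leq\Lambda I$. Theorem~\ref{t:band} shows that the condition
\[
\exists\,X\sim\alpha*\gamma_\lambda,\ Y\sim\beta\quad\text{such that}\quad \Law(Y-X\,|\,X)\cx\gamma_{\Lambda-\lambda}
\]
is necessary for joining $\alpha$ to $\beta$, and sufficient for joining $\alpha*\gamma_\Lambda$ to $\beta*\gamma_\Lambda$ within the same band. The proof is short: it combines Ercan's theorem with a lemma that reverses the direction of the transport. It follows that every subgaussian vector, after adding an independent Gaussian of comparable size, is the terminal value of a martingale started at its mean whose volatility has a dimension-free bound. For $\lambda=0$ the amount of smoothing is exactly optimal; see Proposition~\ref{p:sharp}.

Next, we show that the smoothing does not accumulate over several periods. Theorem~\ref{t:azuma} couples any martingale $(M_k)$ having subgaussian increments with a continuous martingale $X$ of bounded volatility, so that $X_k-M_k$ has the same Gaussian law for every $k$. We then ask when convex test functions are enough. On the line they are (Theorem~\ref{t:line}), and in the plane they are not (Example~\ref{e:plane}).

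Finally, we allow any compact convex set $\D$ of positive definite matrices. For subgaussian marginals with the same mean, Theorem~\ref{t:general} shows that the smoothed marginals can be joined within every neighborhood of $\D$ if and only if
\[
\Cov\beta-\Cov\alpha\in\D\quad\text{and}\quad
2\log\frac{\beta(e^{\theta\cdot x})}{\alpha(e^{\theta\cdot x})}\in\{\theta\cdot a\theta:\ a\in\D\}\quad\forall\,\theta\in\R^d.
\]
Here the smoothing depends on the neighborhood and, necessarily, on the dimension.

Section 2 deals with a volatility band and Section 3 with several periods. Section 4 concerns the convex order, and Section 5 general uncertainty sets. The appendix contains a proof of Ercan's theorem.

\section{Result with a volatility band}

All probability measures are on $\R^d$ and have finite first moments, and $\gamma_0=\delta_0$. Let $\D$ be a compact convex set of positive semidefinite matrices. A \emph{$\D$-martingale} is a continuous martingale $(X_t)_{t\in[0,1]}$, on some filtered probability space, such that $d\langle X\rangle_t=a_t\,dt$ with $a_t\in\D$. We write
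\[
\alpha\go{\D}\beta
\]
if there is a $\D$-martingale with $X_0\sim\alpha$ and $X_1\sim\beta$. The set $\{a:\lambda I\leq a\leq\Lambda I\}$ is denoted by $[\lambda,\Lambda]$. Our first main result is the following.

\begin{theorem}\label{t:band}
Let $d\geq1$ and $0\leq\lambda\leq\Lambda$. Consider the statements:
\begin{itemize}
\item[(a)] $\alpha\go{[\lambda,\Lambda]}\beta$;
\item[(b)] there are random vectors $X\sim\alpha*\gamma_\lambda$ and $Y\sim\beta$ such that, almost surely, $\Law(Y-X\,|\,X)\cx\gamma_{\Lambda-\lambda}$;
\item[(c)] $\alpha*\gamma_\Lambda\go{[\lambda,\Lambda]}\beta*\gamma_\Lambda$.
\end{itemize}
Then \textup{(a)} $\Longrightarrow$ \textup{(b)} $\Longrightarrow$ \textup{(c)}.
\end{theorem}

In particular, (a) holds for some smoothing $(\alpha*\gamma_s,\beta*\gamma_s)$ of the pair if and only if (b) does. The proof is given in subsection~\ref{s:proof}. It relies on the next proposition, which is due to Ercan \cite[Section 1.11 and Theorem 15.1]{Ercan} and is reproved in the appendix. We say that $\nu$ has \emph{curvature at least $1/\kappa$} if it has a density $e^{-V}$ with $V(x)-|x|^2/(2\kappa)$ convex.

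\begin{proposition}\label{p:ercan}
If $\nu$ has curvature at least $1/\kappa$ and $\mu\cx\nu$, then $\mu\go{[0,\kappa]}\nu$.
\end{proposition}

We will also use some standard properties.

\begin{lemma}\label{l:basic}
\begin{itemize}
\item[(i)] If $\alpha\go{\D}\beta$, then $\alpha*\eta\go{\D}\beta*\eta$ for every $\eta$.
\item[(ii)] If $\alpha\go{[0,p]}\beta\go{[0,q]}\rho$, then $\alpha\go{[0,p+q]}\rho$.
\item[(iii)] If $\alpha\go{[0,\kappa]}\beta$, then $\alpha\go{[\lambda,\lambda+\kappa]}\beta*\gamma_\lambda$.
\item[(iv)] The set of pairs with $\alpha\go{\D}\beta$ is stable under weak limits and under mixtures.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) add an independent random vector, and for (iii) an independent Brownian motion. For (ii) paste the two martingales, running the first on a time interval of length $p/(p+q)$.

For (iv), we have $\E|X_t-X_u|^4\leq C|t-u|^2$, so laws of $\D$-martingales with tight initial laws are tight, as in \cite[Example 2.3]{BZZ}. The constraint says that $Z=X-X_0$ is a martingale and that $Z_t\cdot QZ_t-t\max_{a\in\D}\tr(Qa)$ is a supermartingale for every symmetric $Q$. By the fourth moment bound, these properties define a weakly closed set of laws. For a mixture, select the law of a martingale for each component by the Jankov--von Neumann theorem \cite[Proposition 7.49]{BS}, and reveal the mixing variable at time $0$.
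\end{proof}

Write $L_\mu(\theta):=\log\mu(e^{\theta\cdot x})$. The \emph{variance proxy} $\sigma^2(\mu)$ is the least $\sigma^2$ such that $L_\mu(\theta)\leq\sigma^2|\theta|^2/2$ for all $\theta$. For a $\D$-martingale, the exponential martingale gives
\begin{equation}\label{e:exp}
\min_{a\in\D}\theta\cdot a\theta\ \leq\ 2\log\E\big[e^{\theta\cdot(X_1-X_0)}\,\big|\,X_0\big]\ \leq\ \max_{a\in\D}\theta\cdot a\theta .
\end{equation}
Hence
\[
v(\nu):=\inf\big\{\Lambda:\ \delta_0\go{[0,\Lambda]}\nu\big\}\ \geq\ \sigma^2(\nu).
\]
For a converse we use van Handel's form \cite{vH} of Talagrand's comparison theorem; see also \cite[Theorem 0.1]{ST}. It states that there is a universal constant $C_0$ such that, in every dimension,
\begin{equation}\label{e:vh}
\sigma^2(\mu)\leq\sigma^2\quad\Longrightarrow\quad\mu\cx\gamma_{C_0\sigma^2}.
\end{equation}

\begin{corollary}\label{c:subg}
If $\mu\cx\gamma_\kappa$ and $s\geq\kappa$, then $v(\mu*\gamma_s)\leq s+\kappa$. Consequently, for $s\geq C_0\sigma^2(\mu)$,
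\[
s+\sigma^2(\mu)\ \leq\ v(\mu*\gamma_s)\ \leq\ s+C_0\,\sigma^2(\mu).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{t:band} with $\alpha=\delta_0$ and $\lambda=0$, together with Lemma~\ref{l:basic}(i), gives $\delta_0\go{[0,s]}\gamma_s\go{[0,\kappa]}\mu*\gamma_s$. The second statement follows from \eqref{e:vh} and $\sigma^2(\mu*\gamma_s)=\sigma^2(\mu)+s$.
\end{proof}

\begin{remark}
Corollary~\ref{c:subg} cannot be obtained by writing $\mu*\gamma_s$ as a Lipschitz image of a Gaussian. Take $\mu=\frac12(\delta_0+\gamma_1)\cx\gamma_1$ and fix $s$. Under $\mu*\gamma_s$ the function $|x|$ has variance of order $d$. By the Gaussian Poincar\'e inequality, any such map has Lipschitz constant at least of order $\sqrt d$.
\end{remark}

\begin{remark}[\textbf{Superhedging prices}]
For a bounded continuous payoff $f$, let $\mathcal Ef(x)$ be the supremum of $\E f(X_1)$ over $[0,\Lambda]$-martingales started at $x$. Let $\mathcal Sf(x)$ be the supremum of $\mu(f(x+\cdot))$ over $\mu\cx\gamma_\Lambda$, which involves no dynamics. Theorem~\ref{t:band} gives
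\[
\mathcal Ef\leq\mathcal Sf\qquad\text{and}\qquad\mathcal S(f*\gamma_\Lambda)\leq(\mathcal Ef)*\gamma_\Lambda ,
\]
for any number of assets and without convexity of $f$.
\end{remark}

\subsection{Sharpness of the smoothing}

Take $\alpha=\delta_0$, $\lambda=0$ and $\Lambda=1$. If the variance of the smoothing is lowered by any amount, then Theorem~\ref{t:band} fails for every volatility bound. In high dimension it does not even hold approximately.

\begin{proposition}\label{p:sharp}
Let $0<s<1$.
\begin{itemize}
\item[(i)] For $d=1$ there is $\mu\cx\gamma_1$ with $v(\mu*\gamma_s)=\infty$. In particular, $\gamma_s\go{[0,K]}\mu*\gamma_s$ holds for no $K$.
\item[(ii)] There are laws $\mu_d\cx\gamma_1$ on $\R^d$ with the following property. If $X^d$ is a $[0,K_d]$-martingale started at $0$ and $K_d=o(\log d)$, then the total variation distance between $\Law(X^d_1)$ and $\mu_d*\gamma_s$ tends to $1$.
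\end{itemize}
\end{proposition}

\begin{proof}
We use a stopping argument of the kind in \cite[Theorem 5]{AHS}. Fix $c$ and $\eta>0$ with $\sqrt s<c-\eta<c+\eta<1$, and let $G,G'$ be independent with law $\gamma_1$.

(i) Let $R_0=0$ and $R_k=k!$ for $k\geq1$. Let $\mu$ be the law of $\xi=\operatorname{sign}(G)\max\{R_k:R_k\leq|G|\}$. For convex $f$, the function $f(r)+f(-r)$ is nondecreasing in $r\geq0$, so $\mu\cx\gamma_1$. Put $Y=\xi+\sqrt sG'$ and let $R=R_k\to\infty$. Then
\[
\PP(Y\geq R)\geq\tfrac12\PP(G\geq R)=e^{-(1+o(1))R^2/2}.
\]
If $|Y-cR|\leq\eta R$, then either $\xi\leq R/k$ and $\sqrt sG'\geq(c-\eta-1/k)R$, or $G\geq R$ and $\sqrt sG'\leq-(1-c-\eta)R$. By the choice of $c$ and $\eta$, both events have probability $o(\PP(Y\geq R))$.

On the other hand, let $X$ be a $[0,K]$-martingale started at $0$. Chebyshev's inequality, applied after the hitting time of $cR$, gives
\[
\PP(|X_1-cR|\leq\eta R)\geq\big(1-K/(\eta R)^2\big)\,\PP(X_1\geq R).
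\]
So $X_1$ does not have the law of $Y$.

(ii) Let $R=\E\max_i|G_i|=(1+o(1))\sqrt{2\log d}$, and let $\mu_d$ be uniform on the points $\pm Re_i$. This is the law of the conditional mean of $G$ given the index and the sign of its coordinate of largest modulus. Hence $\mu_d\cx\gamma_1$. Under $\mu_d*\gamma_s$, with probability tending to $1$, one coordinate has modulus $(1+o(1))R$ and all others have modulus at most $(\sqrt s+o(1))R$. Thus $(\mu_d*\gamma_s)(A)\to1$, where
\[
A:=\big\{y:\ \max_i|y_i|>cR,\ \text{ and }\big||y_i|-cR\big|>\eta R\text{ for all }i\big\}.
\]
For $X^d$ to end in $A$, the first coordinate to reach $\pm cR$ must afterwards move by more than $\eta R$. So $\PP(X^d_1\in A)\leq K_d/(\eta R)^2\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:band}}\label{s:proof}

It is classical that a martingale with bounded volatility can be completed to a Brownian motion; related completions appear in \cite{Song,Ercan}. Our observation is that the completing term remains a martingale when the original path is revealed at time $0$. This reverses the direction of the transport.

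\begin{lemma}[\textbf{Reversal}]\label{l:rev}
Let $X$ be a $[0,\kappa]$-martingale with $X_0\sim\alpha$ and $X_1\sim\beta$. Then $\Law(X_1-X_0\,|\,X_0)\cx\gamma_\kappa$ almost surely, and
\[
\beta\go{[0,\kappa]}\alpha*\gamma_\kappa .
\]
\end{lemma}

\begin{proof}
Let $(\mathcal F_t)$ be the filtration of $X$, and let $W$ be a Brownian motion independent of $\mathcal F_1$. Put
\[
N_t:=\int_0^t(\kappa I-a_u)^{1/2}\,dW_u,\qquad B:=X-X_0+N .
\]
In the filtration $\mathcal F_t\vee\mathcal F^W_t$, the process $B$ is a continuous martingale with $\langle B\rangle_t=\kappa tI$. By L\'evy's theorem, $B_1\sim\gamma_\kappa$ is independent of $X_0$. Hence $X_1+N_1=X_0+B_1\sim\alpha*\gamma_\kappa$.

The process $W$ is also a Brownian motion in the larger filtration $\mathcal F_1\vee\mathcal F_t^W$, and the stochastic integral $N$ is the same there. In that filtration $(X_1+N_t)_{t\in[0,1]}$ is a $[0,\kappa]$-martingale from $\beta$ to $\alpha*\gamma_\kappa$. Moreover $\E[B_1|\mathcal F_1]=X_1-X_0$, so Jensen's inequality, applied conditionally on $X_0$, gives the first claim.
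\end{proof}

The next lemma moves the lower volatility bound into the initial law.

\begin{lemma}\label{l:lower}
If $\alpha\go{[\lambda,\Lambda]}\beta$, then $\alpha*\gamma_\lambda\go{[0,\Lambda-\lambda]}\beta$.
\end{lemma}

\begin{proof}
We may assume $\lambda>0$ and write $dX_t=\sigma_t\,dW_t$ with $\sigma_t=a_t^{1/2}$. Fix $n$. Let $\sigma^{(0)}=\sqrt\lambda I$, and for $k\geq1$ let $\sigma^{(k)}$ be the average of $\sigma$ over $[\frac{k-1}n,\frac kn]$. These symmetric matrices have their eigenvalues between $\sqrt\lambda$ and $\sqrt\Lambda$. Let $X^n$ start at $X_0$ and have integrand $\sigma^{(k)}$ on $(\frac kn,\frac{k+1}n]$. Then $X^n_1-X_1\to0$ in $L^2$.

Let $\rho_k$ be the law of $X^n_{k/n}$. Let $\rho_k'$ be the law of
\[
X^n_{k/n}+n^{-1/2}\big((\sigma^{(k)})^2-\lambda I\big)^{1/2}W_1',
\]
where $W'$ is an independent Brownian motion. Then $\rho_k\go{[0,(\Lambda-\lambda)/n]}\rho_k'$ and $\rho_k'*\gamma_{\lambda/n}=\rho_{k+1}$. By Lemma~\ref{l:basic}(i),
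\[
\rho_k*\gamma_{\lambda(1-k/n)}\go{[0,(\Lambda-\lambda)/n]}\rho_{k+1}*\gamma_{\lambda(1-(k+1)/n)},\qquad k=0,\dots,n-1.
\]
Pasting gives $\alpha*\gamma_\lambda\go{[0,\Lambda-\lambda]}\Law(X^n_1)$, and we let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:band}]
Put $\kappa=\Lambda-\lambda$.

``(a) $\Longrightarrow$ (b)''. Apply Lemma~\ref{l:lower} and then the first claim of Lemma~\ref{l:rev}.

``(b) $\Longrightarrow$ (c)''. Let $\mu\cx\gamma_\kappa$. Then $\mu\go{[0,\kappa]}\gamma_\kappa$ by Proposition~\ref{p:ercan} (trivially so if $\kappa=0$), and Lemma~\ref{l:rev} yields
\begin{equation}\label{e:key}
\gamma_\kappa\go{[0,\kappa]}\mu*\gamma_\kappa .
\end{equation}
Apply this to $\mu=\Law(Y-X\,|\,X=x)$, translate by $x$, and mix over $x\sim\alpha*\gamma_\lambda$. We obtain $\alpha*\gamma_\Lambda\go{[0,\kappa]}\beta*\gamma_\kappa$. Now (c) follows from Lemma~\ref{l:basic}(iii).
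\end{proof}

\section{Result for several periods}

The Gaussian in \eqref{e:key} is present at both ends, so it can be used again in the next period. This leads to a converse of the fact, contained in \eqref{e:exp}, that a martingale with bounded volatility has subgaussian increments.

\begin{theorem}\label{t:azuma}
Let $\kappa>0$, and let $(M_k)_{k\geq0}$ be a martingale in $\R^d$ with $M_0=0$ and
\[
\Law(M_{k+1}-M_k\,|\,M_0,\dots,M_k)\cx\gamma_\kappa\quad\text{a.s. for all }k .
\]
Then a copy of $M$ can be constructed together with a continuous martingale $(X_t)_{t\geq0}$ such that $d\langle X\rangle_t\leq\kappa I\,dt$ and, for every $k$,
\begin{equation}\label{e:track}
X_k-M_k\ \text{ has law }\gamma_\kappa\text{ and is independent of }(M_0,\dots,M_k).
\end{equation}
In particular, this holds with $\kappa=C_0$ whenever
\[
\E\big[e^{\theta\cdot(M_{k+1}-M_k)}\,\big|\,M_0,\dots,M_k\big]\leq e^{|\theta|^2/2}\qquad\forall\,\theta\in\R^d,\ k\geq0 .
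\]
\end{theorem}

\begin{proof}
We follow the coupling of intertwined chains in \cite{DF}. Let $\mu_h$ be the law of $M_{k+1}-M_k$ given the history $(M_0,\dots,M_k)=h$. By \eqref{e:key} and measurable selection, there is a kernel $P_h$ which, for almost every $h$, is the law of a $[0,\kappa]$-martingale from $\gamma_\kappa$ to $\mu_h*\gamma_\kappa$. Let $P_{h,z}$ be its conditional law given the starting point $z$. For $\gamma_\kappa$-almost every $z$ this is again the law of a $[0,\kappa]$-martingale. Let
\[
R_{h,y}(d\xi)\propto e^{-|y-\xi|^2/(2\kappa)}\mu_h(d\xi)
\]
be the law of $\xi$ given $\xi+Z=y$, where $(\xi,Z)\sim\mu_h\otimes\gamma_\kappa$.

Start with $X_0\sim\gamma_\kappa$. Suppose both processes have been built up to time $k$, with history $h$ for $M$, and that \eqref{e:track} holds. Given the past, draw a path $\omega\sim P_{h,X_k-M_k}$ and set $X_{k+t}:=M_k+\omega_t$ for $t\in[0,1]$. Then draw $M_{k+1}-M_k\sim R_{h,\omega_1}$.

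Given $h$ alone, \eqref{e:track} shows that $\omega\sim P_h$, and so $\omega_1\sim\mu_h*\gamma_\kappa$. Therefore, given $h$,
\[
(M_{k+1}-M_k,\ X_{k+1}-M_{k+1})\sim\mu_h\otimes\gamma_\kappa .
\]
Thus $M$ has the right law and \eqref{e:track} holds at time $k+1$. By construction, $X$ is a martingale with the stated bound in the filtration generated by $(X_u)_{u\leq t}$ and $(M_j)_{j\leq t}$. The last statement follows from \eqref{e:vh}.
\end{proof}

We also obtain versions of \cite[Theorems 3.1 and 4.1]{BZZ} that involve no $G$-expectation. For a family $(\alpha_t)$ and $u<t$, we say that \emph{\textup{(b)} holds on $[u,t]$} if $(\alpha_u,\alpha_t)$ satisfies (b) with $\lambda(t-u),\Lambda(t-u)$ in place of $\lambda,\Lambda$.

\begin{corollary}\label{c:multi}
\begin{itemize}
\item[(i)] Let $0=t_0<\dots<t_n=1$ and $s=\Lambda\max_i(t_{i+1}-t_i)$. If \textup{(b)} holds on each $[t_i,t_{i+1}]$, then there is a $[\lambda,\Lambda]$-martingale with $X_{t_i}\sim\alpha_{t_i}*\gamma_s$ for all $i$.
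\item[(ii)] There is a $[\lambda,\Lambda]$-martingale with $X_t\sim\alpha_t$ for all $t\in[0,1]$ if and only if \textup{(b)} holds on every $[u,t]\subset[0,1]$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{t:band} on each interval, raise the smoothing to $\gamma_s$ by Lemma~\ref{l:basic}(i), and paste. In (ii), necessity follows from Theorem~\ref{t:band}. For sufficiency, apply (i) to the dyadic partitions and take a weak limit as in Lemma~\ref{l:basic}(iv). The limit has marginal $\alpha_t$ at dyadic times. It does so at all times, because (b) makes $t\mapsto\alpha_t$ weakly continuous.
\end{proof}

\section{Result with convex test functions}

In every dimension, (b) implies
\begin{equation}\label{e:sand}
\alpha*\gamma_\lambda\cx\beta\cx\alpha*\gamma_\Lambda .
\end{equation}
On the line this weaker condition is enough.

\begin{theorem}\label{t:line}
Let $d=1$. Then
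\[
\alpha\go{[\lambda,\Lambda]}\beta\quad\Longrightarrow\quad\eqref{e:sand}\quad\Longrightarrow\quad\alpha*\gamma_\Lambda\go{[\lambda,\Lambda]}\beta*\gamma_\Lambda .
\]
\end{theorem}

\begin{proof}
Only the second implication remains to be proved. Put $\kappa=\Lambda-\lambda$, $\alpha'=\alpha*\gamma_\lambda$ and $\nu=\alpha'*\gamma_\kappa$. It suffices to show that
\begin{equation}\label{e:fill}
\beta\go{[0,\kappa]}\nu .
\end{equation}
Indeed, Lemma~\ref{l:rev} then gives $\nu\go{[0,\kappa]}\beta*\gamma_\kappa$, and Lemma~\ref{l:basic}(iii) concludes. We may assume $\kappa>0$. We prove \eqref{e:fill} with a lattice version of the obstacle problem for Root's embedding \cite{CW,GOR}.

Let $u_\mu(x)=\int|x-y|\,\mu(dy)$, so that $u_{\alpha'}\leq u_\beta\leq u_\nu$. Fix $n$, let $\delta=\sqrt{\kappa/n}$, and put $Pu(x)=\frac12(u(x-\delta)+u(x+\delta))$. If $\mu$ is carried by $\delta\mathbb Z$, then $Pu_\mu(x)-u_\mu(x)=\delta\mu(\{x\})$ on $\delta\mathbb Z$. Moving mass $m$ from $x$ in equal parts to $x\pm\delta$ raises $u_\mu(x)$ by $\delta m$, and does not change $u_\mu$ at other lattice points. Define on $\delta\mathbb Z$
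\[
\bar u:=\max(u_\beta,P^nu_{\alpha'}),\qquad u_0:=u_\beta,\qquad u_{k+1}:=\min(Pu_k,\bar u).
\]
Here $u_0=u_{\beta_0}$, where $\beta_0$ is obtained from $\beta$ by splitting the mass at each point between its two lattice neighbors, preserving the mean. Suppose $u_k=u_{\beta_k}\leq\bar u$ for a lattice law $\beta_k$. Then $u_k\leq u_{k+1}\leq Pu_k$. So $u_{k+1}=u_{\beta_{k+1}}$, where $\beta_{k+1}$ arises by moving the mass $(u_{k+1}-u_k)(x)/\delta\leq\beta_k(\{x\})$ from each $x$. Thus $\beta_0,\dots,\beta_n$ are the marginals of a martingale with steps in $\{0,\pm\delta\}$.

Since $P^ku_{\alpha'}$ is nondecreasing in $k$, induction gives $u_k\geq P^ku_{\alpha'}$ for $k\leq n$. Hence $P^nu_{\alpha'}\leq u_n\leq\bar u$. The function $u_{\alpha'}$ is $1$-Lipschitz, so the central limit theorem shows that $P^nu_{\alpha'}\to u_\nu$ uniformly. As $u_\beta\leq u_\nu$, we get $u_{\beta_n}\to u_\nu$ uniformly, and therefore $\beta_n\to\nu$ weakly. Also $\beta_0\to\beta$. The walks have $n$ steps of size at most $\sqrt{\kappa/n}$. By the argument for Lemma~\ref{l:basic}(iv), their linear interpolations on $[0,1]$ are tight, and every limit is a $[0,\kappa]$-martingale. This proves \eqref{e:fill}.
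\end{proof}

\begin{remark}[\textbf{Call prices}]
For $d=1$, \eqref{e:sand} says that each call price under $\beta$ lies between its prices in the Bachelier models started from $\alpha$ with variances $\lambda$ and $\Lambda$. Corollary~\ref{c:multi}(i) holds with this condition in place of (b), by the same proof.
\end{remark}

In higher dimension, convex test functions suffice for the upper volatility bound when the initial law is strongly log-concave.

\begin{proposition}\label{p:slc}
Let $\alpha$ have curvature at least $1/c$, let $\beta\cx\alpha*\gamma_\Lambda$, and put $s=c+\Lambda$. Then $\alpha\go{[0,\Lambda+s]}\beta*\gamma_s$.
\end{proposition}

\begin{proof}
The law $\alpha*\gamma_\Lambda$ has curvature at least $1/s$; see e.g.\ \cite{SW}. So $\beta\go{[0,s]}\alpha*\gamma_\Lambda$ by Proposition~\ref{p:ercan}. By Lemma~\ref{l:rev}, $\alpha\go{[0,\Lambda]}\alpha*\gamma_\Lambda\go{[0,s]}\beta*\gamma_s$.
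\end{proof}

The following example shows that (b) cannot be replaced by \eqref{e:sand} in the plane, even at the cost of larger constants.

\begin{example}\label{e:plane}
Let $d=2$ and fix $s$ and $K$. We construct $\alpha\cx\beta\cx\alpha*\gamma_1$ for which $\alpha*\gamma_s\go{[0,K]}\beta*\gamma_s$ fails. Let $B_r$ be the open disc of radius $r$ about $0$. Take $R$ large, $S=9R^6$ and $\alpha=\gamma_S$, so that $\alpha(B_r)\leq r^2/(2S)$. Let $\beta$ be the law of a Brownian motion started from $\alpha$ and stopped as soon as it is outside $B_R$. Then $\alpha\cx\beta$.

To prove $\beta\cx\alpha*\gamma_1$, it suffices to consider convex $f\geq0$ with $f(0)=0$. Such $f$ satisfy $f(tx)\geq tf(x)$ for $t\geq1$. Let $m$ be the mean of $f$ on $\partial B_R$. Then $\beta(f)\leq\alpha(f)+R^2m/(2S)$, and
\[
\alpha(f)\geq\alpha(|x|\geq\sqrt S)\,\frac{\sqrt S}{R}\,m=3e^{-1/2}R^2m .
\]
Therefore
\[
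(\alpha*\gamma_1)(f)\geq\sqrt{1+1/S}\;\alpha(f)\geq\alpha(f)+\frac{\alpha(f)}{3S}\geq\beta(f).
\]

For large $R$ we have $(\alpha*\gamma_s)(B_1)\geq1/(4S)$, and a $[0,K]$-martingale started in $B_1$ ends in $B_{R/2}$ with probability at least $1/2$. So any law reachable from $\alpha*\gamma_s$ gives mass at least $1/(8S)$ to $B_{R/2}$. But $\beta(B_R)=0$ and $\beta(B_r)\leq r^2/(2S)$. With $Z\sim\gamma_s$, this gives
\[
(\beta*\gamma_s)(B_{R/2})\leq\E\big[\beta(B_{2|Z|});\,|Z|>R/2\big]\leq\frac2S\,\E\big[|Z|^2;\,|Z|>R/2\big],
\]
which is less than $1/(8S)$ for large $R$.
\end{example}

\section{Result with a general uncertainty set}

In this section $\D$ is any compact convex set of positive definite matrices. Let $\D_\eps$ be the set of positive semidefinite matrices within distance $\eps$ of $\D$ in operator norm.

\begin{definition}
The pair $(\alpha,\beta)$ is \emph{$\D$-compatible} if $\alpha$ and $\beta$ have the same mean, $\Cov\beta-\Cov\alpha\in\D$, and for every $\theta\in\R^d$ there is $a\in\D$ with
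\[
L_\beta(\theta)-L_\alpha(\theta)=\tfrac12\,\theta\cdot a\theta .
\]
\end{definition}

It is known that independent noise can reduce stochastic dominance on the line to a comparison of moments or of Laplace transforms \cite{PST,MPST}. Our last main result is a statement of this kind for the volatility constraint.

\begin{theorem}\label{t:general}
Assume $\int e^{|x|^2/K}\,d(\alpha+\beta)\leq4$ for some $K<\infty$. Then
\[
\forall\,\eps>0\ \ \exists\,s:\quad\alpha*\gamma_s\go{\D_\eps}\beta*\gamma_s
\qquad\Longleftrightarrow\qquad(\alpha,\beta)\text{ is $\D$-compatible}.
\]
Moreover, $s$ can be chosen to depend only on $d$, $\D$, $K$ and $\eps$.
\end{theorem}

We give two consequences and an example before the proof. The first consequence extends Theorem~\ref{t:band} to general $\D$. The second identifies the variance proxy exactly as an amount of volatility.

\begin{corollary}\label{c:general}
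\begin{itemize}
\item[(i)] Let $\alpha,\beta$ be arbitrary. If $\alpha\go{\D}\beta$, then there are $X\sim\alpha$ and $Y\sim\beta$ such that $(\delta_0,\Law(Y-X\,|\,X))$ is a.s.\ $\D$-compatible. If such $X,Y$ exist, then $\alpha*\gamma_s\go{\D_\eps}\beta*\gamma_s$ for some $s=s(d,\D,\eps)$.
\item[(ii)] If $\sigma^2(\mu)<\infty$, then $\displaystyle\lim_{s\to\infty}\big(v(\mu*\gamma_s)-s\big)=\sigma^2(\mu)$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) For the first claim use \eqref{e:exp} and $\Cov(X_1|X_0)=\E[\int_0^1a_t\,dt\,|X_0]\in\D$. For the second, the conditional laws have variance proxy at most $\max_{a\in\D}\|a\|$, so Theorem~\ref{t:general} applies to all of them with the same $K$. Then translate and mix.

(ii) The quantity $v(\mu*\gamma_s)-s$ is nonincreasing in $s$ and at least $\sigma^2:=\sigma^2(\mu)$. The pair $(\delta_0,\mu*\gamma_1)$ is $[1,1+\sigma^2]$-compatible. Hence, for large $s$,
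\[
\delta_0\go{[0,s]}\gamma_s\go{[0,1+\sigma^2+\eps]}\mu*\gamma_{s+1}.\qedhere
\]
\end{proof}

\begin{example}
In Theorem~\ref{t:general} the smoothing must grow with the dimension. Let $\alpha=\delta_0$ and $\beta=\frac12(\delta_0+\gamma_4)$. Then $\Cov\beta=2I$ and $|\theta|^2\leq L_\beta(\theta)\leq2|\theta|^2$, so the pair is $[2,4]$-compatible. Suppose $\gamma_s\go{[1,5]}\beta*\gamma_s$ with $s=o(\sqrt d)$. By It\^o's formula,
\[
|X_1|^2\geq|X_0|^2+d+2\int_0^1X_t\cdot dX_t .
\]
The right-hand side has mean $(s+1)d$ and variance $o(d^2)$. So $\PP(|X_1|^2\leq(s+\frac12)d)\to0$. Under $\beta*\gamma_s$, however, this probability tends to $\frac12$. We leave open whether the one-sided limit in Corollary~\ref{c:general}(ii) is uniform in the dimension.
\end{example}

\subsection{Proof of Theorem~\ref{t:general}}

We interpolate geometrically between the two smoothed densities. This curve almost solves a Fokker--Planck equation with coefficient in $\D$, and we absorb the error into the coefficient. The last step uses the following inequality, which we prove by a Lyapunov function argument as in \cite{BBCG}. Write $\jz=(1+|z|^2)^{1/2}$. In this subsection $C$ denotes constants that depend only on $d$.

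\begin{lemma}\label{l:hardy}
Let $\rho=e^{-V}$ with $V\in C^1(\R^d)$ and $|\nabla V(z)-z|\leq\jz/4$. For every $f\in C_c^\infty(\R^d)$ there is an affine function $p$ such that
\[
\int\jz^2|f-p|\,\rho\,dz\leq C\int|\nabla^2f|\,\rho\,dz .
\]
\end{lemma}

\begin{proof}
Let $B=\{|z|^2\leq4(d+1)\}$, $k\in\{0,1\}$ and $\zeta(z)=\jz^{k-1}z$. We have $z\cdot\nabla V\geq\frac34\jz^2-1$ and $\dv\zeta\leq d\jz^{k-1}$. Hence
\[
\zeta\cdot\nabla V-\dv\zeta\geq\tfrac12\jz^{k+1}-(d+1)\mathbf 1_B .
\]
Let $u$ be smooth and Lipschitz with $\int_Bu\,dz=0$. Multiply by $|u|\rho$ and integrate by parts, which is allowed since $\rho$ has Gaussian decay. This gives
\[
\frac12\int\jz^{k+1}|u|\rho\leq\int\jz^k|\nabla u|\rho+(d+1)\int_B|u|\rho\leq C\int\jz^k|\nabla u|\rho .
\]
The last step uses the $L^1$ Poincar\'e inequality on $B$ and $\max_B\rho\leq C\min_B\rho$. Choose $p$ so that $f-p$ and its gradient have mean zero on $B$. Apply the inequality to $f-p$ with $k=1$, and then to its partial derivatives with $k=0$.
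\end{proof}

We also use the superposition principle \cite[Theorem 2.6]{Figalli}. It states that if $a(t,z)$ is bounded, Borel and positive semidefinite, and $(\rho_t)_{t\in[0,1]}$ is a weakly continuous curve of probability measures solving $\partial_t\rho=\frac12\sum_{i,j}\partial_{ij}(a_{ij}\rho)$ in distributions, then there is a continuous martingale $Z$ with $Z_t\sim\rho_t$ and $d\langle Z\rangle_t=a(t,Z_t)\,dt$.

\begin{proof}[Proof of Theorem~\ref{t:general}]
``$\Longrightarrow$''. The means agree, and $\Cov\beta-\Cov\alpha=\E\int_0^1a_t\,dt\in\D_\eps$. The Gaussian factors cancel in the ratio of Laplace transforms. So by \eqref{e:exp}, $2(L_\beta-L_\alpha)(\theta)$ lies in the interval $\{\theta\cdot a\theta:a\in\D_\eps\}$. Now let $\eps\to0$.

``$\Longleftarrow$''. After a translation and a change of $K$, we may assume that $\alpha$ and $\beta$ are centered. Put $\Sigma=\Cov\beta-\Cov\alpha$, $L=L_\beta-L_\alpha$ and $h=s^{-1/2}\leq1$. Fix $\delta>0$, to be chosen at the end. Below, $O(\cdot)$ and $o(1)$ (as $h\to0$) denote bounds that depend only on $d,\D,K,\delta$ and are uniform in all other variables.

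\emph{Step 1: tilted moments.} For $\mu\in\{\alpha,\beta\}$, $\theta\in\R^d$ and $u\in[0,1]$, let $\mu_{\theta,u}$ be the probability measure proportional to $e^{\theta\cdot x-u|x|^2/2}\mu(dx)$. By Jensen's inequality, its normalizing constant is at least $e^{-\mu(|x|^2)/2}$. Since $\theta\cdot x\leq|x|^2/(2K)+K|\theta|^2/2$, we get $\mu_{\theta,u}(e^{|x|^2/(2K)})=O(e^{K|\theta|^2/2})$. Hence
\begin{equation}\label{e:tilt}
\mu_{\theta,u}(|x|^2)=O(1+|\theta|^2),\qquad\mu_{\theta,u}(|x|^4)=O(1)\quad\text{if }|\theta|\leq1 .
\end{equation}
It follows that $\nabla L=O(1+|\theta|)$, and that $2L(\theta)=\theta\cdot\Sigma\theta+O(|\theta|^3)$ for $|\theta|\leq1$. Compatibility gives $L=O(|\theta|^2)$.

\emph{Step 2: a smooth choice of covariance.} Choose $r\in(0,1]$ such that $|2L(\theta)-\theta\cdot\Sigma\theta|\leq\frac\delta2|\theta|^2$ for $|\theta|\leq r$. Set $a_0(\theta)=\Sigma$ for $|\theta|\leq r$. For $|\theta|>r$, let $a_0(\theta)$ be the matrix of least Hilbert--Schmidt norm in $\{a\in\D:\theta\cdot a\theta=2L(\theta)\}$. This defines a Borel map into $\D$.

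By Step 1, the functions $L(\theta)/|\theta|^2$ and $\theta/|\theta|$ have derivatives $O(1)$ on $\{|\theta|\geq r/4\}$. Convolve $a_0$ with a smooth probability density supported in a small enough ball, of radius at most $r/4$. Since $\D$ is convex, we obtain a smooth map $\bar a:\R^d\to\D$ whose first and second derivatives are $O(1)$, which equals $\Sigma$ on $\{|\theta|\leq r/2\}$, and which satisfies
\begin{equation}\label{e:sel}
|2L(\theta)-\theta\cdot\bar a(\theta)\theta|\leq\delta|\theta|^2\qquad\forall\,\theta\in\R^d .
\end{equation}
Put $A(z)=\bar a(hz)$. Then $\nabla A=O(h)$, $\nabla^2A=O(h^2)$ and $\tr A=\tr\Sigma+O(h|z|)$.

\emph{Step 3: the smoothed densities.} Let $\xi\sim\mu$ and $G\sim\gamma_1$ be independent. The law of $h\xi+G$ is $e^{\ell_\mu}\gamma_1$, where
\[
\ell_\mu(z)=\log\int e^{hz\cdot x-h^2|x|^2/2}\,\mu(dx).
\]
The gradient of $\ell_\mu$ is $h$ times the mean of $\mu_{hz,h^2}$, and its Hessian is $h^2$ times the covariance. By \eqref{e:tilt},
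\begin{equation}\label{e:ell}
\ell_\mu(0)=O(h^2),\qquad\nabla\ell_\mu=O(h\jz),\qquad\nabla^2\ell_\mu=O(h^2\jz^2).
\end{equation}
Moreover,
\[
\frac2{h^2}\big(\ell_\mu(z)-L_\mu(hz)\big)=\frac2{h^2}\log\mu_{hz,0}\big(e^{-h^2|x|^2/2}\big)=-\tr\Cov\mu+O(h\jz^2).
\]
Indeed, if $|hz|\leq1$, the middle term is $-\mu_{hz,0}(|x|^2)+O(h^2)$, and $\mu_{hz,0}(|x|^2)=\tr\Cov\mu+O(h|z|)$. If $|hz|>1$, then by Jensen's inequality and \eqref{e:tilt} both the middle term and $\tr\Cov\mu$ are $O(h^2|z|^2)$. Together with \eqref{e:sel}, this gives
\begin{equation}\label{e:ratio}
\Big|\frac2{h^2}(\ell_\beta-\ell_\alpha)-(z\cdot Az-\tr A)\Big|\leq(\delta+O(h))\jz^2 .
\end{equation}

\emph{Step 4: the curve.} For $t\in[0,1]$ let $U_t=(1-t)\ell_\alpha+t\ell_\beta$, so that $U_t=O(h\jz^2)$. The strictly convex function $b\mapsto\log\gamma_1(e^{U_t+b\cdot z})$ converges to $|b|^2/2$ as $h\to0$, locally uniformly in $b$ and uniformly in $t$. For small $h$ it therefore has a unique minimizer $b_t=o(1)$. By the implicit function theorem, $b_t$ is $C^1$ in $t$. Let $\rho_t=e^{-V_t}$ be the probability density proportional to
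\[
\exp\big(-|z|^2/2+U_t(z)+b_t\cdot z\big).
\]
Each $\rho_t$ is centered, and its moments converge to those of $\gamma_1$ as $h\to0$, uniformly in $t$. Since $\alpha$ and $\beta$ are centered, $b_0=b_1=0$. So the curve joins $e^{\ell_\alpha}\gamma_1$ to $e^{\ell_\beta}\gamma_1$.

By \eqref{e:ell}, $\nabla V_t=z+o(1)\jz$ and $\nabla^2V_t=I+o(1)\jz^2$. Summing over repeated indices, we get
\begin{align*}
\rho_t^{-1}\partial_{ij}(A_{ij}\rho_t)
&=\nabla V_t\cdot A\nabla V_t-\tr(A\nabla^2V_t)-2\,\partial_iA_{ij}\,\partial_jV_t+\partial_{ij}A_{ij}\\
&=z\cdot Az-\tr A+o(1)\jz^2 .
\end{align*}
On the other hand, $\partial_t\log\rho_t$ equals $\ell_\beta-\ell_\alpha$ plus an affine function. So by \eqref{e:ratio}, for small $h$,
\[
g_t:=\frac2{h^2}\,\partial_t\rho_t-\partial_{ij}(A_{ij}\rho_t)=(e_t+p_t)\rho_t,
\]
where $|e_t|\leq2\delta\jz^2$ and $p_t$ is affine.

The mass and the mean of $\rho_t$ do not depend on $t$. With an integration by parts, this shows that $\int pg_t\,dz=0$ for every affine $p$. Hence $-p_t$ is the projection of $e_t$ on the affine functions in $L^2(\rho_t)$. The convergence of moments gives $|p_t|\leq C\delta\jz$ for small $h$, and so
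\begin{equation}\label{e:err}
|g_t|\leq C\delta\jz^2\rho_t .
\end{equation}

\emph{Step 5: absorbing the error.} For small $h$, Lemma~\ref{l:hardy} applies to every $\rho_t$. Since $g_t$ annihilates affine functions, \eqref{e:err} gives
\[
\Big|\int_0^1\!\!\int fg_t\,dz\,dt\Big|\leq C\delta\int_0^1\!\!\int|\nabla_z^2f|\,\rho_t\,dz\,dt\qquad\forall\,f\in C_c^\infty((0,1)\times\R^d).
\]
By the Hahn--Banach theorem in $L^1(\rho_t\,dz\,dt)$, there is a Borel field $H(t,z)$ of symmetric matrices with $\|H\|\leq C\delta$ and $g=\partial_{ij}(H_{ij}\rho)$ in distributions. That is,
\[
\partial_t\rho=\frac{h^2}2\,\partial_{ij}\big((A+H)_{ij}\,\rho\big).
\]
The constant $C$ depends only on $d$. We may thus choose $\delta$ so that $C\delta$ is smaller than $\eps$ and than every eigenvalue of every matrix in $\D$, and then choose $h$. Then $A+H$ takes values in $\D_\eps$. Let $Z$ be given by the superposition principle. The process $Z/h$ is a $\D_\eps$-martingale from $\alpha*\gamma_s$ to $\beta*\gamma_s$.
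\end{proof}

\begin{thebibliography}{99}

\bibitem{AHS} S.~Ankirchner, D.~Hobson, and P.~Strack, \emph{Finite, integrable and bounded time embeddings for diffusions}, Bernoulli, 21 (2015), pp.~1067--1088.

\bibitem{AS} S.~Ankirchner and P.~Strack, \emph{Skorokhod embeddings in bounded time}, Stoch. Dyn., 11 (2011), pp.~215--226.

\bibitem{ALP} M.~Avellaneda, A.~Levy, and A.~Par\'as, \emph{Pricing and hedging derivative securities in markets with uncertain volatilities}, Appl. Math. Finance, 2 (1995), pp.~73--88.

\bibitem{BBCG} D.~Bakry, F.~Barthe, P.~Cattiaux, and A.~Guillin, \emph{A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case}, Electron. Commun. Probab., 13 (2008), pp.~60--66.

\bibitem{BZZ} E.~Bayraktar, X.~Zhang, and Z.~Zhou, \emph{Transport plans with domain constraints}, arXiv:1804.04283.

\bibitem{BHP} M.~Beiglb\"ock, P.~Henry-Labord\`ere, and F.~Penkner, \emph{Model-independent bounds for option prices: a mass transport approach}, Finance Stoch., 17 (2013), pp.~477--501.

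\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.

\bibitem{Caffarelli} L.~A. Caffarelli, \emph{Monotonicity properties of optimal transportation and the FKG and related inequalities}, Comm. Math. Phys., 214 (2000), pp.~547--563.

\bibitem{CW} A.~M.~G. Cox and J.~Wang, \emph{Root's barrier: construction, optimality and applications to variance options}, Ann. Appl. Probab., 23 (2013), pp.~859--894.

\bibitem{DF} P.~Diaconis and J.~A. Fill, \emph{Strong stationary times via a new form of duality}, Ann. Probab., 18 (1990), pp.~1483--1522.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer, and A.~Zhai, \emph{The CLT in high dimensions: quantitative bounds via martingale embedding}, Ann. Probab., 48 (2020), pp.~2494--2524.

\bibitem{Ercan} E.~Ercan, \emph{Vector balancing in convex order}, arXiv:2609.38228.

\bibitem{Figalli} A.~Figalli, \emph{Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients}, J. Funct. Anal., 254 (2008), pp.~109--153.

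\bibitem{GOR} P.~Gassiat, H.~Oberhauser, and G.~dos Reis, \emph{Root's barrier, viscosity solutions of obstacle problems and reflected FBSDEs}, Stochastic Process. Appl., 125 (2015), pp.~4601--4631.

\bibitem{HST} D.~Hua, A.~Song, and S.~Tudose, \emph{On Talagrand's convexity conjecture}, arXiv:2605.10908.

\bibitem{Lyons} T.~J. Lyons, \emph{Uncertain volatility and the risk-free synthesis of derivatives}, Appl. Math. Finance, 2 (1995), pp.~117--133.

\bibitem{MS} D.~Mikulincer and Y.~Shenfeld, \emph{The Brownian transport map}, Probab. Theory Related Fields, 190 (2024), pp.~379--444.

\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, \emph{Monotone additive statistics}, Econometrica, 92 (2024), pp.~995--1031.

\bibitem{Peng} S.~Peng, \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}, Springer, 2019.

\bibitem{PST} L.~Pomatto, P.~Strack, and O.~Tamuz, \emph{Stochastic dominance under independent noise}, J. Polit. Econ., 128 (2020), pp.~1877--1900.

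\bibitem{SW} A.~Saumard and J.~A. Wellner, \emph{Log-concavity and strong log-concavity: a review}, Stat. Surv., 8 (2014), pp.~45--114.

\bibitem{Song} A.~Song, \emph{Sum of Gaussian vectors and large sets}, arXiv:2602.22342.

\bibitem{ST} A.~Song and M.~Talagrand, \emph{A very short proof of the subgaussian convex-order comparison theorem}, arXiv:2610.07876.

\bibitem{Strassen} V.~Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist., 36 (1965), pp.~423--439.

\bibitem{TT} X.~Tan and N.~Touzi, \emph{Optimal transportation under controlled stochastic dynamics}, Ann. Probab., 41 (2013), pp.~3201--3240.

\bibitem{vH} R.~van Handel, \emph{On the subgaussian comparison theorem}, arXiv:2512.18588.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{p:ercan}}

The argument uses the log-concave weights of \cite[Proposition 3.3]{HST} and Caffarelli's contraction theorem \cite{Caffarelli}. The latter states that a law with curvature at least $1/\kappa$ is the image of $\gamma_1$ under a $\sqrt\kappa$-Lipschitz map.

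\begin{proof}
By taking conditional expectations on finite partitions and using Lemma~\ref{l:basic}(iv), we may assume $\mu=\sum_{i=1}^mp_i\delta_{x_i}$ with all $p_i>0$. For affine functions $\ell_i(y)=u_i+v_i\cdot y$, define
\[
\Phi(u,v):=\int\log\sum_ie^{\ell_i}\,d\nu-\sum_ip_i\ell_i(x_i).
\]
Since $\mu\cx\nu$, we have $\Phi\geq\nu(\max_i\ell_i)-\mu(\max_i\ell_i)\geq0$. A $C^1$ function that is bounded below has points where its gradient is arbitrarily small. With $w_i=e^{\ell_i}/\sum_je^{\ell_j}$, the gradient of $\Phi$ is given by
\[
\partial_{u_i}\Phi=\nu(w_i)-p_i,\qquad\nabla_{v_i}\Phi=\nu(yw_i)-p_ix_i .
\]
Put $p_i'=\nu(w_i)$ and $\nu_i=w_i\nu/p_i'$, and let $x_i'$ be the mean of $\nu_i$. Then $\nu=\sum_ip_i'\nu_i$, and we can make $(p_i',x_i')$ arbitrarily close to $(p_i,x_i)$ for all $i$.

Each $w_i$ is log-concave, so $\nu_i$ has curvature at least $1/\kappa$. Let $T_i$ be a $\sqrt\kappa$-Lipschitz map sending $\gamma_1$ to $\nu_i$, and let $W$ be a Brownian motion. The martingale
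\[
\E[T_i(W_1)\,|\,\mathcal F^W_t]=(T_i*\gamma_{1-t})(W_t)
\]
starts at $x_i'$ and ends with law $\nu_i$. By It\^o's formula, its integrand is the Jacobian of $T_i*\gamma_{1-t}$, whose operator norm is at most $\sqrt\kappa$. Thus $\delta_{x_i'}\go{[0,\kappa]}\nu_i$. Mixing gives $\sum_ip_i'\delta_{x_i'}\go{[0,\kappa]}\nu$, and we pass to the limit by Lemma~\ref{l:basic}(iv).
\end{proof}

\end{document}
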